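# THE RESOLUTION LIMITS OF EVOLUTIONARY SPECTRA: OPTIMALITY OF THE PRE-PERIODOGRAM AND MINIMAX ESTIMATION BEYOND IT

Claude

*Autonomous unpublished manuscript*

We determine how finely the evolutionary spectrum of a frequency-modulated time series can be resolved from $T$ observations. For every square-integrable carrier spectrum, the symmetrized pre-periodogram has, up to an absolute constant, the smallest maximal bias of all quadratic statistics. It resolves frequency to $T^{-2/3}$, whereas nonnegative quadratic statistics stop at $T^{-1/2}$. Polynomial statistics of degree $2q$ with coefficients of polynomial size stop at $T^{-(q+1)/(q+2)}$, up to a logarithm.

The limit set by the law of the data is $T^{-\alpha/(\alpha+1)}$, where $\alpha$ is the smoothness of the modulation. From this sharp form of the uncertainty principle we derive minimax rates, and we attain them adaptively without logarithmic loss. Spectra with a curved edge can be estimated at the rate of Gaussian white noise. For $\alpha>2$ this rate is smaller than the squared bias of every quadratic statistic. For rough carriers the white-noise rate is unattainable by a power of $T$.

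*AMS 2020 subject classifications.* Primary 62M15; secondary 62G05, 62C20, 94A12.

*Key words and phrases.* Evolutionary spectrum, pre-periodogram, Wigner–Ville spectrum, uncertainty principle, frequency modulation, minimax rate, adaptive estimation.

## 1. Introduction

In Doppler radar, in speech and in the vibrations of an accelerating engine, the features of a spectrum move along curves in the time–frequency plane. Evolutionary spectra were introduced by Priestley (1965) to describe such records, together with an uncertainty principle that limits their joint resolution in time and frequency. Loynes (1968) argued that no notion of a time-dependent spectrum has all the properties one would want. Dahlhaus (1997) supplied the asymptotic framework in which accuracy can be measured.

Neumann and von Sachs (1997) proposed to treat the estimation problem as a bivariate regression. Their raw statistic, the pre-periodogram, involves no segment length, so that the choice of resolution is left to an adaptive smoother. Their benchmark is Gaussian white noise of variance $1/T$. This program raises three questions. Is there a raw statistic with a better resolution than the pre-periodogram? What resolution do the data themselves permit? And does the uncertainty principle ever invalidate the white-noise benchmark?

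We answer these questions for frequency-modulated series. Here a carrier with spectrum $g$ and autocovariances $\gamma_k$ is shifted in frequency by an unknown amount $h(u)$ at rescaled time $u$. The answers are expressed through the functionals

$$B_\beta(g)=\sum_k|\gamma_k|^2\min\Big\{1,\frac{|k|^{\beta+1}}{T^{\beta}}\Big\}^2. \tag{1.1}$$

An error of size $B_\beta(g)$ means that the lags beyond $K_\beta=T^{\beta/(\beta+1)}$ are lost, so the frequency resolution is $1/K_\beta$.

| Source of information | Lags resolved | Result |
|---|---|---|
| Mean of a nonnegative quadratic statistic | $K_1=T^{1/2}$ | Theorem 2.2 |
| Mean of any quadratic statistic | $K_2=T^{2/3}$ | Theorem 2.1 |
| Mean of a statistic of degree $2q$ with coefficients of polynomial size | $K_{q+1}$, up to a logarithm | Theorem 2.3 |
| Law of the data, for $h$ of smoothness $\alpha$ | $K_\alpha$ | Theorem 3.1 |

The first two results hold for each individual $g$. The competing statistics may depend on $g$, and no invariance is required of them. The last result leads to an oracle inequality and to the minimax rates of Theorem 3.3.

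The exponents $1/2$ and $2/3$ are familiar for particular statistics. The first is the Heisenberg scale of a spectrogram. The second is the width of the Airy fringes that Berry (1977) found in the Wigner function of a curve. Groenewold (1946) and Wigner (1971) proved qualitative impossibility theorems for quadratic representations, and Janssen (1982) showed that the Wigner distribution has least spread within a family of shift-invariant ones. Representations of higher degree were introduced by Boashash and O'Shea (1994). To our knowledge, sharp lower bounds over all statistics of a given degree are new.

On the statistical side, Clerc and Mallat (2003) estimated deformations of stationary processes consistently. Romero and Speckbacher (2024), in a different model, recovered a time–frequency region up to a strip of Heisenberg width around its boundary. Butucea, Meister and Rohde (2024) proved equivalence with white noise for sufficiently smooth spectra. The white-noise rates for edges are due to Korostelev and Tsybakov (1993). We know of no earlier minimax result for curved edges of an evolutionary spectrum below the Heisenberg scale.

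Section 2 treats raw statistics, and Section 3 treats identification and estimation. All proofs are collected in Section 4.

## 2. The resolution of raw time–frequency statistics

### 2.1. Frequency-modulated series

We work with complex series, as is usual for modulated signals. Norms $\|\cdot\|$ are $L_2$-norms with respect to $du$ on $[0,1]$ and $d\omega/2\pi$ on the circle. The letters $c$ and $C$ denote positive constants that may change from line to line.

For $\alpha\ge1$ put $\ell=\lceil\alpha\rceil-1$. Let $\mathscr H^\alpha$ be the set of real functions $h$ on $[0,1]$ with

$$|h^{(j)}|\le1\quad(1\le j\le\ell),\qquad |h^{(\ell)}(u)-h^{(\ell)}(v)|\le|u-v|^{\alpha-\ell}.$$

These sets decrease in $\alpha$, and $\mathscr H^\infty$ denotes their intersection.

In this section $Z$ is a centered, circular, stationary Gaussian series. It has autocovariances $\gamma_k=\mathbb E Z_{t+k}\overline{Z_t}$ and a nonzero spectrum $g(\omega)=\sum_k\gamma_ke^{-ik\omega}$ in $L_2$. We observe

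$$X_t=e^{i\varphi(t)}Z_t,\qquad \varphi(t)=\int_0^th(x/T)\,dx,\qquad t=1,\dots,T. \tag{2.1}$$

The evolutionary spectrum of $X$ is

$$f(u,\omega)=g(\omega-h(u))=\sum_k\gamma_ke^{ikh(u)}e^{-ik\omega}. \tag{2.2}$$

REMARK 2.1. This agrees with the usual definitions. For $h\in\mathscr H^1$, extended by constants outside $[0,1]$, we have $|\varphi(t)-\varphi(t-j)-jh(t/T)|\le j^2/T$. Hence $f$ is the $L_2$-limit of the Wigner–Ville spectra, by dominated convergence. Suppose further that $Z_t=\sum a_j\varepsilon_{t-j}$ with white noise $\varepsilon$ and $\sum j^2|a_j|<\infty$. Writing $X$ in terms of the white noise $e^{i\varphi(t)}\varepsilon_t$ then shows that $X$ is locally stationary in the sense of Dahlhaus (1997), with spectrum (2.2).

Fix $T\ge16$, an integer $t_0\in[T/4,3T/4]$ and $u=t_0/T$.

DEFINITION 2.1. A *raw statistic of degree at most $d$* is a family $Q(\omega)$ of polynomials of degree at most $d$ in $X_1,\overline{X_1},\dots,X_T,\overline{X_T}$. The coefficients are measurable in $\omega$ and may depend on $T$, $u$ and $g$, but not on $h$. The squared bias of $Q$ is

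$$b(Q,h)=\|\mathbb EQ-f(u,\cdot)\|^2.$$

Segmented, multitaper and wavelet periodograms are raw statistics of degree two. So are all members of Cohen's class and all linear smoothings of these.

### 2.2. Quadratic statistics

For even $k$ let $R_k=X_{t_0+k/2}\overline{X_{t_0-k/2}}$. For odd $k$ let $R_k$ be the average of the two products $X_t\overline{X_s}$ with $t-s=k$ and $t+s=2t_0\pm1$. The *symmetrized pre-periodogram* is

$$I(\omega)=\sum_kR_ke^{-ik\omega},$$

where the sum runs over the lags for which $R_k$ is observed. A version of this kind is used by van Delft and Eichler (2019).

THEOREM 2.1. *There are absolute constants $c,C>0$ such that the following hold for every $g$.*

(i) *For all $h\in\mathscr H^2$, we have $b(I,h)\le CB_2(g)$.*

(ii) *For every raw statistic $Q$ of degree at most three, there is a quadratic polynomial $h\in\mathscr H^\infty$ with $b(Q,h)\ge cB_2(g)$.*

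Part (ii) comes from a differential equation. Let $h(v)=a_0+a_1(v-u)+a_2(v-u)^2$. As a function of $a$, the mean $m$ of every such statistic solves the linearized Kadomtsev–Petviashvili equation

$$\partial_{a_0}\partial_{a_2}m-\partial_{a_1}^2m+\frac1{12T^2}\,\partial_{a_0}^4m=0. \tag{2.3}$$

The target $g(\omega-a_0)$ solves this equation with the last term deleted. No choice of coefficients can remove the discrepancy.

REMARK 2.2. The original pre-periodogram uses only one of the two products at odd lags. This adds $C\sum|\gamma_k|^2\min\{1,|k|/T\}^2$ to the bound in (i), which is $O(1/T)$ when $g$ has bounded variation. Theorem 2.1 also holds for the real series $\sqrt2\operatorname{Re}X_t$, whose spectrum is $\{f(u,\omega)+f(u,-\omega)\}/2$. One replaces $e^{-ik\omega}$ by $\cos k\omega$ in the proof of (ii).

The next theorem gives the price of insisting on nonnegativity.

THEOREM 2.2. *There are absolute constants $c,C>0$ such that the following hold for every $g$.*

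(i) *Let $S$ be the periodogram with a triangular taper of half-width $\lfloor\sqrt T\rfloor$ centered at $t_0$. Then $b(S,h)\le CB_1(g)$ for all $h\in\mathscr H^2$.*

(ii) *If $Q(\omega)=X^*M(\omega)X$ with positive semidefinite matrices $M(\omega)$, there is a linear $h\in\mathscr H^\infty$ with*

$$b(Q,h)\ge c\,\frac{\gamma_0^2}{\|g\|^2}\,B_1(g).$$

For example, let $g(\omega)=1+\omega/2\pi$ on $(-\pi,\pi)$. Then $f$ jumps across a curve, and $|\gamma_k|=1/(2\pi|k|)$ for $k\neq0$. The best squared bias is of order $T^{-1/2}$ among nonnegative quadratic forms, and of order $T^{-2/3}$ among all quadratic statistics.

### 2.3. Statistics of higher degree

Raising the degree improves the resolution, but every degree has its own limit.

THEOREM 2.3. *Fix an integer $q\ge1$ and $A\ge2q+2$, and let $\gamma_0=1$. Consider raw statistics of degree at most $2q+1$ whose coefficients have absolute sum at most $T^A$ for every $\omega$. The following hold for all large $T$.*

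(i) *For every such $Q$ there is a polynomial $h\in\mathscr H^\infty$ of degree at most $q+1$ with*

$$b(Q,h)\ge\frac12\sum_{|k|\ge K_{q+1}\log T}|\gamma_k|^2-T^{-A}.$$

(ii) *Suppose that the $\gamma_k$ are positive and $\gamma_k\asymp(1+|k|)^{-\sigma-1/2}$, where $0<\sigma<1$. Then some such $Q$, of degree $2q$, satisfies*

$$\sup_{h\in\mathscr H^{q+1}}b(Q,h)=O(K_{q+1}^{-2\sigma}).$$

*This matches* (i) *up to the factor $(\log T)^{2\sigma}$.*

These theorems describe how well a raw statistic can be written as the spectrum plus centered noise. They do not restrict arbitrary nonlinear processing of the data, to which we now turn.

## 3. Minimax estimation of evolutionary spectra

### 3.1. A sharp uncertainty principle

We now allow the carrier to be locally stationary. Let $g(u,\omega)=\sum_k\gamma_k(u)e^{-ik\omega}$ be real and square integrable. Define the Hermitian $T\times T$ matrix $G(g)$ by

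$$G(g)_{ts}=T\int_{(t-1)/T}^{t/T}\gamma_{t-s}(u)\,du,\qquad t\ge s.$$

By Jensen's inequality, its Frobenius norm satisfies

$$\|G(g)\|_F^2\le T\|g\|^2. \tag{3.1}$$

Fix a constant $\Lambda\ge10$ and an integer $r\ge1$. From now on constants may depend on $\Lambda$ and $r$.

ASSUMPTION 1. The observations are given by (2.1), where $(Z_1,\dots,Z_T)$ is centered, circular and Gaussian. Its covariance matrix $\Gamma$ satisfies $\|\Gamma\|_{\rm op}\le\Lambda$ and $\|\Gamma-G(g)\|_F\le\Lambda$.

This holds for a stationary carrier with $g\le\Lambda$. For suitable $\Lambda$ it also holds for a carrier with transfer function $A(t/T,\omega)$ and $g=|A|^2$, provided that $u\mapsto A(u,\cdot)$ is Lipschitz into the space of functions of bounded variation. Indeed, integration by parts in $\omega$ shows that the entries of $\Gamma-G(g)$ are $O(1/T)$, and summation by parts in $t$ bounds $\|\Gamma\|_{\rm op}$.

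Write

$$f_{g,h}(u,\omega)=g(u,\omega-h(u)),\qquad \Sigma(g,h)_{ts}=e^{i(\varphi(t)-\varphi(s))}G(g)_{ts}.$$

The extension of (1.1) to time-dependent carriers is

$$U_\alpha(g)=\sum_k\|\gamma_k\|^2\min\Big\{1,\frac{|k|^{\alpha+1}}{T^\alpha}\Big\}^2+\sum_k\min\Big\{\|\gamma_k\|^2,\frac{(1+|k|)^2}{T^2}\|\gamma_k'\|^2\Big\}.$$

Here $\|\gamma_k'\|=\infty$ if $\gamma_k$ has no derivative in $L_2$. For a stationary carrier, $U_\alpha=B_\alpha$.

THEOREM 3.1. *Let $\alpha,\tilde\alpha\in[1,r]$ and $T\ge T_0(r)$.*

(i) *For all $g,\tilde g$, all $h\in\mathscr H^\alpha$ and all $\tilde h\in\mathscr H^{\tilde\alpha}$,*

$$\|f_{g,h}-f_{\tilde g,\tilde h}\|^2\le C\Big\{\frac1T\|\Sigma(g,h)-\Sigma(\tilde g,\tilde h)\|_F^2+U_\alpha(g)+U_{\tilde\alpha}(\tilde g)\Big\}.$$

(ii) *Let $g(\omega)=1+2a\cos k\omega$, with $1\le k\le T$ and $|a|\le1/4$. There is $h\in\mathscr H^\alpha$ such that*

$$\Sigma(g,h)=\Sigma(g,0)\qquad\text{and}\qquad\|f_{g,h}-f_{g,0}\|^2\ge cB_\alpha(g).$$

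Thus the law of the data determines the spectrum up to a squared error $U_\alpha$, and the weight in (1.1) is of the right order at every lag. By Theorem 2.1, a linear function of the covariance matrix can only reach $B_2$. For $\alpha>2$, the lags between $K_2$ and $K_\alpha$ can therefore be recovered, but only nonlinearly.

### 3.2. An adaptive estimator

We use penalized least squares, following Barron, Birgé and Massart (1999). Comte (2001) applied this method to stationary spectra. Here we fit the covariance matrix, and Theorem 3.1 transfers the result to the time–frequency plane.

Take a finite list of candidates $(g_j,h_j,\alpha_j)$, with $\alpha_j\in[1,r]$ and $h_j\in\mathscr H^{\alpha_j}$. Take weights $L_j$ with $\sum e^{-L_j}\le1$. Put $\Sigma_j=\Sigma(g_j,h_j)$, and let $S_j$ be the Frobenius projection of $\Sigma_j$ onto the convex set of Hermitian matrices with eigenvalues in $[0,\Lambda]$. Let $\hat\jmath$ minimize

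$$\|XX^*-S_j\|_F^2+\|\Sigma_j-S_j\|_F^2+TU_{\alpha_j}(g_j)+10\Lambda^2L_j, \tag{3.2}$$

and set $\hat f=f_{g_{\hat\jmath},h_{\hat\jmath}}$. The approximation error of candidate $j$ is measured by

$$d_j^2=\|g-g_j\|^2+\sum_k\|\gamma_k\|^2\min\{1,|k|\delta_j\}^2,\qquad\delta_j=\min_{n\in\mathbb Z}\|h-h_j-2\pi n\|_\infty.$$

THEOREM 3.2. *Under Assumption 1, with $h\in\mathscr H^\alpha$, $\alpha\in[1,r]$ and $T\ge T_0(r)$,*

$$\mathbb E\|\hat f-f_{g,h}\|^2\le C\min_j\Big\{d_j^2+\frac{L_j+1}T+U_{\alpha_j}(g_j)\Big\}+CU_\alpha(g).$$

The first two terms are those of the usual bound in white noise. The remaining terms are the cost of the uncertainty principle.

### 3.3. Minimax rates

Let $\alpha\in[1,r]$. We consider all triples $(g,h,\Gamma)$ that satisfy Assumption 1, with $h\in\mathscr H^\alpha$ and with $g$ in one of the following classes.

(E) *Curved edges.* The function $g$ has Hölder norm of order $\alpha$ at most $\Lambda$ on $[0,1]\times(-\pi,\pi)$. Its values at $\pm\pi$ need not match, so $f_{g,h}$ may jump across the curve $\omega=\pi+h(u)$.

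(A) *Anisotropic smoothness along unknown curves.* The function $g$ is periodic in $\omega$, and
$$\|g\|+\|\partial_u^{m_1}g\|+\|\partial_\omega^{m_2}g\|\le\Lambda.$$
Here $m_1,m_2\in\{1,\dots,r\}$ and $1/\alpha\le1/m_1+1/m_2$.

(R) *Rough carriers.* The function $g$ does not depend on $u$, and $\sum(1+|k|)^{2\sigma}|\gamma_k|^2\le\Lambda^2$, where $\sigma\in[1/r,1]$.

THEOREM 3.3. *The minimax risk $\inf_{\tilde f}\sup\mathbb E\|\tilde f-f_{g,h}\|^2$ is of exact order*

$$\begin{aligned}
&T^{-\alpha/(\alpha+1)}&&\text{in case (E)},\\
&T^{-\vartheta},\quad\vartheta=\frac{2m_1m_2}{2m_1m_2+m_1+m_2},&&\text{in case (A)},\\
&T^{-2\sigma/(2\sigma+1)}+T^{-2\sigma\alpha/(\alpha+1)}&&\text{in case (R)}.
\end{aligned}$$

*One estimator of the form* (3.2), *depending only on $T$, $r$ and $\Lambda$, attains all these rates.*

*If $f_{g,h}$ is instead observed in bivariate Gaussian white noise of variance $1/T$, the rates in cases* (E) *and* (A) *are the same. The rate in case* (R) *becomes $T^{-2\sigma/(2\sigma+1)}$.*

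In case (E) with $\alpha>2$, the whole risk of $\hat f$ is of smaller order than the maximal squared bias of any quadratic statistic. In case (A), the exponent of Neumann and von Sachs (1997) is minimax for the time series itself, and it survives an unknown modulation with no logarithmic loss. In case (R), the time series is harder than white noise exactly when $2\sigma\alpha<1$.

REMARK 3.1. The estimator searches over nets, and we make no claim of computational efficiency. Theorems 3.2 and 3.3 concern complex Gaussian series with a single modulation law. Superpositions of differently modulated components are not covered.

## 4. Proofs

For $t-s=k$ and $y=(t+s)/(2T)-u$, we have

$$\mathbb EX_t\overline{X_s}=\gamma_ke^{i(\varphi(t)-\varphi(s))},\qquad\varphi(t)-\varphi(s)=k\int_{-1/2}^{1/2}h(u+y+kx/T)\,dx. \tag{4.1}$$

By circularity, a monomial has mean zero unless it has equally many conjugated and unconjugated factors.

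PROOF OF THEOREM 2.1. (i) Since $h'$ is Lipschitz, the phase in (4.1) equals $kh(u+y)+O(|k|^3/T^2)$. For even $k$ we have $y=0$. For odd $k$ we have $y=\pm1/(2T)$, and the two phases are

$$kh(u)\pm\frac{kh'(u)}{2T}+O(|k|^3/T^2).$$

Averaging produces the factor $\cos(kh'(u)/2T)=1+O(k^2/T^2)$. In both cases,

$$|\mathbb ER_k-\gamma_ke^{ikh(u)}|\le C|\gamma_k|\min\{1,|k|^3/T^2\}.$$

The lags missing from $I$ satisfy $|k|>T/4$, and hence $|k|^3/T^2\ge1/4$. Parseval's identity gives (i).

(ii) Take $h_a(v)=a_0+a_1(v-u)+a_2(v-u)^2$, with $a_0\in[0,2\pi)$ and $(a_1,a_2)\in D=[-1/4,1/4]^2$. These functions lie in $\mathscr H^\infty$. The phase in (4.1) is exactly

$$a_0k+a_1ky+a_2(ky^2+\tau_k),\qquad\tau_k=\frac{k^3}{12T^2}.$$

Fix $\omega$. We can therefore write

$$\mathbb E_aQ(\omega)=\sum_ke^{ika_0}m_k(a_1,a_2).$$

For $k\ne0$, the function $m_k$ is a finite linear combination of the functions $\exp\{ia_1ky+ia_2(ky^2+\tau_k)\}$. Whatever the value of $y$, such a function is annihilated by

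$$\mathcal L_k=-i\partial_{a_2}+k^{-1}\partial_{a_1}^2-\tau_k.$$

This is (2.3), written in Fourier coefficients.

The $k$th Fourier coefficient in $a_0$ of the bias is $e_k=m_k-\gamma_ke^{-ik\omega}$. It satisfies

$$\mathcal L_ke_k=\tau_k\gamma_ke^{-ik\omega}.$$

Integrate this identity against a fixed smooth probability density supported inside $D$, and move the derivatives onto the density. Since $|k|\ge1$, the Cauchy–Schwarz inequality gives

$$|\tau_k\gamma_k|\le C(1+|\tau_k|)\,\|e_k\|_{L_2(D)}.$$

Hence $\sum_k\|e_k\|^2_{L_2(D)}\ge cB_2(g)$. Now apply Parseval's identity in $a_0$ and integrate over $\omega$. The average of $b(Q,h_a)$ over $a$ is at least $cB_2(g)$. □

PROOF OF THEOREM 2.2. (i) Let $N=\lfloor\sqrt T\rfloor$, and let $w_t$ be proportional to $(N-|t-t_0|)_+$, with $\sum w_t^2=1$. Then $S(\omega)=|\sum w_tX_te^{-i\omega t}|^2$. The coefficient of $e^{-ik\omega}$ in $\mathbb ES$ is

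$$\gamma_k\sum_{t-s=k}w_tw_se^{i(\varphi(t)-\varphi(s))}.$$

The sum has modulus at most one, and it equals one for $k=0$.

Let $1\le|k|\le N$. The phase is $kh(u)+kh'(u)y+O(|k|/T)$, with $|y|\le N/T$. The weights are symmetric under $y\mapsto-y$, and

$$1-\sum_{t-s=k}w_tw_s=\tfrac12\sum_t(w_t-w_{t-k})^2=O(k^2/N^2).$$

The sum is therefore $e^{ikh(u)}+O(k^2/T)$, which proves (i).

(ii) We first prove an uncertainty relation for unitary operators, of the kind studied by Massar and Spindel (2008). Let $\langle\cdot\rangle=\operatorname{tr}(\rho\,\cdot)$, with $\rho$ positive semidefinite and of trace one. Put $d(V)=1-|\langle V\rangle|$. We claim that, for unitaries with $VW=e^{i\theta}WV$,

$$|e^{i\theta}-1|\le6\{d(V)+d(W)\}. \tag{4.2}$$

After multiplying by unimodular constants, we may assume $\langle V\rangle,\langle W\rangle\ge0$. Put $E=1-V$, $F=1-W$ and $d=d(V)+d(W)$. Then $\langle E^*E\rangle=\langle EE^*\rangle=2d(V)$, and likewise for $F$. By Cauchy–Schwarz, both $|\langle EF\rangle|$ and $|\langle FE\rangle|$ are at most $d$. Consequently,

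$$|\langle WV\rangle|=|1-d+\langle FE\rangle|\ge1-2d.$$

Since $(e^{i\theta}-1)WV=EF-FE$, we get $|e^{i\theta}-1|(1-2d)\le2d$. This implies (4.2).

Now take $h(v)=a_0+a(v-u)$, with $a_0$ uniform on $[0,2\pi)$ and $a$ uniform on $[-1,1]$. Fix $\omega$, extend $M=M(\omega)$ by zero to $\ell_2(\mathbb Z)$, and put $\tau=\operatorname{tr}M$. Let $V_{k,a}$ be the unitary operator with entries $\mathbf 1\{t-s=k\}e^{iaky}$. By (4.1), the average squared bias at $\omega$ is

$$\bar b=\sum_k|\gamma_k|^2\operatorname{ave}_a|\operatorname{tr}(MV_{k,a})-e^{-ik\omega}|^2.$$

The term $k=0$ shows that $\gamma_0^2(\tau-1)^2\le\bar b$.

If $\tau=0$, then $\bar b=\|g\|^2\ge B_1(g)$. Otherwise take $\rho=M/\tau$. Direct multiplication gives

$$V_{k,a}V_{k,a'}=e^{ik^2(a-a')/T}V_{k,a'}V_{k,a}.$$

Averaging (4.2) over $a$ and $a'$ yields $\operatorname{ave}_ad(V_{k,a})\ge c\min\{1,k^2/T\}$. On the other hand,

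$$d(V_{k,a})\le|\operatorname{tr}(MV_{k,a})-e^{-ik\omega}|+|\tau-1|.$$

It follows that

$$cB_1(g)\le2\bar b+2\|g\|^2(\tau-1)^2\le4\bar b\,\|g\|^2/\gamma_0^2.$$

Integration over $\omega$ completes the proof. □

Theorem 2.3 reduces to a question about integer-valued kernels. Let $\mathscr K_q$ be the set of compactly supported step functions $S:\mathbb R\to\mathbb Z$ with total variation at most $2q$ and $\int S=1$. The qualitative content of part (i) below corresponds to the order barrier of Nørsett and Wolfbrandt (1977) for rational approximations of the exponential with real poles. We need a uniform version.

LEMMA 4.1. (i) *We have $\inf_{S\in\mathscr K_q}\max_{1\le j\le q+1}|\int S(x)x^j\,dx|>0$.*

(ii) *Some $S\in\mathscr K_q$, of total variation $2q$, satisfies $\int S(x)x^j\,dx=0$ for $1\le j\le q$.*

PROOF. (i) Suppose that the maximum, denoted by $\eta$, tends to zero along a sequence in $\mathscr K_q$. Each $S$ is bounded by $q$ and has at most $q-1$ sign changes. Choose a polynomial $p$ of degree at most $q-1$, with largest coefficient of modulus one, such that $Sp\ge0$. Then

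$$\int|S(x)|\,|x^2p(x)|\,dx\le q\eta.$$

The polynomials $x^2p$ lie in a compact set of nonzero polynomials. So the measure of $\{|x|\le1:|x^2p(x)|\le\delta\}$ tends to zero with $\delta$, uniformly in $p$. It follows that $\int_{-1}^1|S|\to0$.

The function $S_1=S\mathbf 1\{|x|>1\}$ also has at most $q-1$ sign changes. They can be placed at points $z_i$ with $|z_i|\ge1$. The polynomial $p_1(x)=\prod(1-x/z_i)$ has bounded coefficients and constant term one. Hence

$$\int S_1p_1\to1,\qquad\int S_1p_1x^2\to0.$$

This is impossible, because $S_1p_1$ has constant sign and $x^2\ge1$ on its support.

(ii) For $\theta\in[0,1]$, let $p_\theta$ minimize $\int_0^1|p(x)|\,|x-\theta|\,dx$ over monic polynomials of degree $q$. The first-order condition says that $|x-\theta|\operatorname{sgn}p_\theta(x)$ is orthogonal on $[0,1]$ to all polynomials of degree less than $q$. Thus $p_\theta$ has $q$ simple zeros in $(0,1)$.

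The average of two minimizers is again a minimizer. Two minimizers therefore have the same sign, and so the same zeros. Hence $p_\theta$ is unique, and by compactness it is continuous in $\theta$. By the intermediate value theorem, there is a $\theta$ that equals the smallest zero of $p_\theta$.

For this $\theta$, put $S_0(x)=\operatorname{sgn}\{p_\theta(x)/(x-\theta)\}$ on $[0,1]$ and $S_0=0$ elsewhere. This function has total variation $2q$, and $\int S_0(x)(x-\theta)^j\,dx=0$ for $1\le j\le q$. Moreover,

$$p_\theta'(\theta)\int S_0=\int S_0(x)\frac{p_\theta(x)}{x-\theta}\,dx>0.$$

A translation, a dilation and possibly a change of sign give the required $S$. □

PROOF OF THEOREM 2.3. (i) Take $h_a(v)=\sum_{j=0}^{q+1}a_j(v-u)^j$, with $a_0$ uniform on $[0,2\pi)$. Let the other $a_j$ be independent copies of $\eta\sum_nn^{-2}Y_n$, where the $Y_n$ are independent and uniform on $[-1,1]$. For small $\eta=\eta(q)$ we have $h_a\in\mathscr H^\infty$. For $j\ge1$, the characteristic function of $a_j$ is bounded by $C\exp(-c|\xi|^{1/2})$.

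A monomial $\prod_{i\le p}X_{t_i}\overline{X_{s_i}}$, with $p\le q$, has mean $\mu\exp(i\sum a_j\xi_j)$. Here $\mu$ does not depend on $a$, we have $|\mu|\le q!$, and

$$\xi_j=\int S(x)(x/T)^j\,dx,\qquad S(x)=\sum_{i\le p}\big(\mathbf 1\{x<t_i-t_0\}-\mathbf 1\{x<s_i-t_0\}\big).$$

The number $k=\xi_0$ is an integer with $|k|\le qT$. Suppose that $|k|\ge K_{q+1}\log T$. Lemma 4.1(i), applied to $\operatorname{sgn}(k)S(|k|x)$, gives an index $j\ge1$ with

$$|\xi_j|\ge c|k|(|k|/T)^j\ge c|k|^{q+2}/T^{q+1}\ge c(\log T)^3.$$

Let $m_k$ be the $k$th Fourier coefficient of $\mathbb E_aQ(\omega)$ in $a_0$. For the lags just considered, its average over $a_1,\dots,a_{q+1}$ has modulus at most

$$CT^A\exp\{-c(\log T)^{3/2}\}\le T^{-A-1}.$$

Also, $m_k=0$ for $|k|>qT$. By Jensen's inequality,

$$\operatorname{ave}|m_k-\gamma_ke^{-ik\omega}|^2\ge\tfrac12|\gamma_k|^2-|\operatorname{ave}m_k|^2.$$

Sum over $|k|\ge K_{q+1}\log T$ and integrate over $\omega$.

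(ii) Write the kernel of Lemma 4.1(ii) as $\sum_{i\le q}(\mathbf 1\{x<x_i\}-\mathbf 1\{x<y_i\})$, so that $\sum(x_i-y_i)=1$. For $|k|\le cT$, Taylor's formula gives

$$\sum_i\{\varphi(t_0+kx_i)-\varphi(t_0+ky_i)\}=k\int S(x)h(u+kx/T)\,dx=kh(u)+O(|k|^{q+2}/T^{q+1}).$$

Move the points by $O(1)$ to integers $t_i,s_i$ with $\sum(t_i-s_i)=k$. No move is needed for $k=0$. The linear part $h(u)t$ of $\varphi$ still contributes exactly $kh(u)$. The rest of $\varphi$ has derivative $O(|k|/T)$ near these points, so the total phase changes by $O(|k|/T)$.

By Wick's formula and positivity,

$$\mu_k:=\mathbb E\prod_iZ_{t_i}\overline{Z_{s_i}}\ge\prod_i\gamma_{t_i-s_i}\ge T^{-2q}$$

for large $T$. Hence

$$Q(\omega)=\sum_{|k|\le cT}\frac{\gamma_k}{\mu_k}\,e^{-ik\omega}\prod_iX_{t_i}\overline{X_{s_i}}$$

satisfies the bound on the coefficients. Its squared bias is at most

$$CB_{q+1}(g)+C\sum_k\gamma_k^2\min\{1,|k|/T\}^2=O(K_{q+1}^{-2\sigma}).\qquad\square$$

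PROOF OF THEOREM 3.1. (i) Put $\Delta=h-\tilde h$. The left side equals $\sum_k\|\gamma_ke^{ik\Delta}-\tilde\gamma_k\|^2$. We compare each term with the corresponding diagonal of the matrix difference. By symmetry it suffices to take $k\ge0$. Set

$$\rho=\min\{1,k^{\alpha+1}/T^\alpha\},\qquad\tilde\rho=\min\{1,k^{\tilde\alpha+1}/T^{\tilde\alpha}\},\qquad n=4r(k+1).$$

If $n>T$ and $T\ge T_0(r)$, then $\rho=\tilde\rho=1$, and the bound $2\|\gamma_k\|^2+2\|\tilde\gamma_k\|^2$ suffices. So let $n\le T$.

*Step 1: reduction to phases.* Partition $\{1,\dots,T\}$ into blocks $J$ of consecutive integers with $n\le|J|<2n$. Let $\bar J=(\min J-1,\max J]$ and $J'=\{t\in J:t-k\in J\}$, so that $|J'|\ge3|J|/4$. Let $a$ and $\tilde a$ be the means of $\gamma_k$ and $\tilde\gamma_k$ over $\bar J/T$.

By Poincaré's inequality, replacing $\gamma_k$ by its block means causes a squared $L_2$-error of at most

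$$C\min\{\|\gamma_k\|^2,(1+k)^2T^{-2}\|\gamma_k'\|^2\}.$$

By Jensen's inequality, the same bound holds for $T^{-1}$ times the squared error in the $k$th diagonal of $G(g)$. The same applies to $\tilde g$. These errors are contained in $U_\alpha(g)+U_{\tilde\alpha}(\tilde g)$.

Put $\psi(t)=\int_{t-k}^t\Delta(x/T)\,dx$. It now suffices to show, for each block, that

$$\sup_{x\in\bar J}|ae^{ik\Delta(x/T)}-\tilde a|^2\le C\Big\{\operatorname{ave}_{t\in J'}|ae^{i\psi(t)}-\tilde a|^2+|a|^2\rho^2+|\tilde a|^2\tilde\rho^2\Big\}. \tag{4.3}$$

The assertion follows from (4.3) on multiplying by $|J|/T$ and summing over blocks and lags.

There is a unimodular $z$ such that, for all real $\theta$,

$$\begin{aligned}|ae^{i\theta}-\tilde a|^2&=(|a|-|\tilde a|)^2+|a||\tilde a|\,|e^{i\theta}-z|^2\\&\asymp(|a|-|\tilde a|)^2+\min\{|a|,|\tilde a|\}^2|e^{i\theta}-z|^2.\end{aligned}$$

Put $\epsilon^2=\operatorname{ave}_{J'}|e^{i\psi}-z|^2$ and $\eta=\epsilon+\rho+\tilde\rho$. Then (4.3) follows from

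$$\sup_{x\in\bar J}|e^{ik\Delta(x/T)}-z|\le C\eta. \tag{4.4}$$

This is trivial if $k=0$, or if $\eta$ exceeds a small constant depending on $r$. We exclude these cases.

*Step 2: unwrapping the phase.* By Taylor's formula there is a polynomial $P$ of degree less than $r$ with $|k\Delta(x/T)-P(x)|\le C\eta$ on $\bar J$. Let

$$\mathcal AP(t)=k^{-1}\int_{t-k}^tP(x)\,dx.$$

This is again a polynomial of degree less than $r$, and $|\psi-\mathcal AP|\le C\eta$ on $J'$.

We use the following equivalence of norms. On the interval spanned by at least $r+1$ consecutive integers, a polynomial of degree less than $r$ is bounded by $C$ times its root mean square over these integers.

For $0\le m\le|J'|/2$, let

$$D_m=\max\{|\psi(t+m)-\psi(t)|:\ t,t+m\in J'\}.$$

The maximum runs over at least $|J'|/2\ge r+1$ consecutive integers. Suppose that $D_m\le\pi$. Then

$$|\psi(t+m)-\psi(t)|\le\frac\pi2\,|e^{i\psi(t+m)}-e^{i\psi(t)}|,$$

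so these increments have root mean square at most $C\epsilon$. They are within $C\eta$ of a polynomial in $t$ of degree less than $r$. Hence $D_m\le C\eta\le1$.

Since $\Delta$ is Lipschitz with constant two, $|\psi'|\le2k/T\le2$. Thus $D_m\le1$ implies $D_{m+1}\le3<\pi$. Starting from $D_0=0$, induction gives $D_m\le C\eta$ for all $m\le|J'|/2$.

Any two points of $J'$ are joined by two steps of this size. So there is a real $\theta$ with $|\psi-\theta|\le C\eta$ on $J'$. In particular, $|e^{i\theta}-z|\le C\eta$.

*Step 3: undoing the average.* We now have $|\mathcal A(P-\theta)|\le C\eta$ on the interval spanned by $J'$. Rescale time by $k$. Then $\mathcal A$ becomes a fixed operator on the polynomials of degree less than $r$. It commutes with translations, and it is invertible because it preserves leading coefficients. The rescaled $\bar J$ and the rescaled interval spanned by $J'$ have lengths between two positive constants. Therefore $|P-\theta|\le C\eta$ on $\bar J$, which proves (4.4).

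(ii) Take $h(v)=\delta\sin(2\pi Tv/k)$ with $\delta=c(k/T)^\alpha$. For small $c$ this lies in $\mathscr H^\alpha$. We have $\varphi(t)=\varphi(t-k)$, and the only nonzero covariances are at lags $0$ and $\pm k$. Hence $\Sigma(g,h)=\Sigma(g,0)$. Complete periods of $h$ cover at least half of $[0,1]$, so

$$\|f_{g,h}-f_{g,0}\|^2=2a^2\int_0^1|e^{ikh(v)}-1|^2\,dv\ge ca^2\min\{1,k\delta\}^2\ge cB_\alpha(g).\qquad\square$$

PROOF OF THEOREM 3.2. Let $\Sigma$ be the covariance matrix of $X$. By Assumption 1, $\|\Sigma\|_{\rm op}\le\Lambda$ and $\|\Sigma-\Sigma(g,h)\|_F\le\Lambda$.

For Hermitian $M$, the variable $\operatorname{tr}\{(XX^*-\Sigma)M\}$ has the law of $\sum\lambda_n(E_n-1)$. Here the $E_n$ are independent standard exponentials, and the $\lambda_n$ are the eigenvalues of $\Sigma^{1/2}M\Sigma^{1/2}$. By Bernstein's inequality, this variable exceeds

$$\Lambda\|M\|_F\sqrt{2x}+\Lambda\|M\|_{\rm op}\,x$$

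with probability at most $e^{-x}$.

Fix an index $i$, and note that $\|S_j-S_i\|_{\rm op}\le\Lambda$. With probability at least $1-e^{-x}$, simultaneously for all $j$,

$$\begin{aligned}2\operatorname{tr}\{(XX^*-\Sigma)(S_j-S_i)\}&\le\tfrac14\|S_j-S_i\|_F^2+10\Lambda^2(L_j+x)\\&\le\tfrac12\|S_j-\Sigma\|_F^2+\tfrac12\|S_i-\Sigma\|_F^2+10\Lambda^2(L_j+x).\end{aligned}$$

Write $U_j=U_{\alpha_j}(g_j)$. On this event, comparison of (3.2) at $\hat\jmath$ and at $i$ gives

$$\tfrac12\|S_{\hat\jmath}-\Sigma\|_F^2+\|\Sigma_{\hat\jmath}-S_{\hat\jmath}\|_F^2+TU_{\hat\jmath}\le\tfrac32\|S_i-\Sigma\|_F^2+\|\Sigma_i-S_i\|_F^2+TU_i+10\Lambda^2(L_i+x).$$

The matrix $\Sigma$ lies in the set onto which we project. So both norms on the right are at most $\|\Sigma_i-\Sigma\|_F$. Integration over $x$ yields

$$\mathbb E\big\{\|\Sigma_{\hat\jmath}-\Sigma(g,h)\|_F^2+TU_{\hat\jmath}\big\}\le C\big\{\|\Sigma_i-\Sigma(g,h)\|_F^2+TU_i+L_i+1\big\}.$$

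At lag $k$, the phases belonging to $h$ and $h_i$ differ by at most $|k|\delta_i$ modulo $2\pi$. Inserting $\Sigma(g,h_i)$ and using (3.1), we obtain $\|\Sigma_i-\Sigma(g,h)\|_F^2\le CTd_i^2$. Theorem 3.1(i) completes the proof. □

PROOF OF THEOREM 3.3. Write $K=K_\alpha$.

*Upper bounds.* We use classical entropy bounds; see Kolmogorov and Tikhomirov (1959) and Triebel (2006). Modulo constants in $2\pi\mathbb Z$, the set $\mathscr H^\alpha$ has a $\delta$-net in the supremum norm with log-cardinality $O(\delta^{-1/\alpha})$. The classes (E), (A) and (R) have $\eta$-nets in $L_2$ with log-cardinalities

$$O(\eta^{-2/\alpha}),\qquad O(\eta^{-1/m_1-1/m_2}),\qquad O(\eta^{-1/\sigma}),$$

respectively. We choose all nets inside their classes. The candidates are the pairs from a net for $g$ and a net for $h$, with $\alpha_j=\alpha$, and $L_j$ is the logarithm of their number.

*Case* (E). Integration by parts gives $\|\gamma_k\|\le C/(1+|k|)$. So the first sum in $U_\alpha$ is $O(1/K)$.

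For the second sum, note that $\sum\|\gamma_k'\|^2\le C$. Splitting at $|k|=T^{2/3}$ gives the bound $O(T^{-2/3})$, which suffices for $\alpha\le2$. For $\alpha>2$ we also have $\|\gamma_k'\|\le C/(1+|k|)$, and the second sum is $O(1/T)$. Thus $U_\alpha=O(1/K)$ on the class.

Take $\eta=K^{-1/2}$ and $\delta=1/K$. Then $d_j^2=O(1/K)$ for some $j$, and $L_j/T=O(K^{1/\alpha}/T)=O(1/K)$.

*Case* (A). Both $\sum(1+|k|)^2\|\gamma_k\|^2$ and $\sum\|\gamma_k'\|^2$ are bounded. The weights in the first sum of $U_\alpha$ are at most $k^2/T$. In the second sum, bound each minimum by the geometric mean and apply Cauchy–Schwarz. This gives $U_\alpha=O(1/T)$.

Take $\eta=\delta=T^{-\vartheta/2}$. Then $d_j^2+L_j/T=O(T^{-\vartheta})$ for some $j$.

*Case* (R). Since $\min\{1,(|k|/K)^{\alpha+1}\}^2\le(|k|/K)^{2\sigma}$, we have $U_\alpha=O(K^{-2\sigma})$.

Put $\lambda=T^{1/(2\sigma+1)}$, $\eta=\lambda^{-\sigma}$ and $\delta=1/\lambda$. Because $\sigma\le1\le\alpha$, we get $d_j^2+L_j/T=O(\lambda^{-2\sigma})$ for some $j$.

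In each case Theorem 3.2 gives the stated upper bound.

*Adaptation.* Take the union of these lists over the three cases, over $m_1$ and $m_2$, and over grids of mesh $1/\log T$ for $\alpha$ and $\sigma$. Add the logarithm of the number of lists to each weight. This addition is $O(\log\log T)$ and is negligible.

The classes for $h$ are nested. Those for $g$ are nested up to a fixed multiple of the radius, and we build the nets for that larger radius. Rounding $\alpha$ and $\sigma$ down to the grid changes each bound by a bounded factor. So the single resulting estimator attains all the rates.

*Lower bounds.* We use Assouad's lemma in the following form; see Tsybakov (2009). Let functions be indexed by $\theta\in\{0,1\}^n$. Suppose that there are $n$ disjoint regions, that the function on region $l$ depends only on $\theta_l$, and that changing $\theta_l$ changes it there by at least $s$ in squared norm. If the Kullback–Leibler divergence between neighbors is bounded, the minimax risk is at least $cns$.

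For centered circular Gaussian laws whose covariance eigenvalues lie in $[1/2,3/2]$, this divergence is at most $C\|\Sigma-\Sigma'\|_F^2$. Below we always take $\Gamma=G(g)$. We let $w$ be a nonzero smooth function supported in $(0,1)$, and $\kappa$ a small positive constant.

*Case* (E). Fix $g(\omega)=1+\omega/2\pi$ and put

$$\varphi_\theta(t)=\kappa\sum_{l=0}^{\lfloor T/K\rfloor-1}\theta_l\,w(t/K-l).$$

Since $K^{-1}(T/K)^\alpha=1$, the function $h_\theta(v)=\varphi_\theta'(Tv)$ lies in $\mathscr H^\alpha$. For neighboring $\theta$ and $\theta'$,

$$\|\Sigma_\theta-\Sigma_{\theta'}\|_F^2\le C\sum_{k\ge1}k^{-2}K\min\{1,k/K\}^2\le C.$$

The jump of $g$ gives $\|g(\cdot-\delta)-g\|^2\asymp|\delta|$ for small $\delta$. Hence $s\asymp(K/T)K^{-1}=1/T$, and the risk is at least $c/K$. This bound holds even when the carrier is known.

*Case* (A). Take $h=0$ and

$$g_\theta(u,\omega)=1+a\sum_{l=0}^{N-1}\sum_{l'=0}^{\lambda-1}\theta_{ll'}\,w(Nu-l)\,w(\lambda\omega-l'),$$

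where $a=\kappa T^{-\vartheta/2}$, $N=\lceil T^{\vartheta/(2m_1)}\rceil$ and $\lambda=\lceil T^{\vartheta/(2m_2)}\rceil$. These functions lie in the class.

The Fourier coefficients of $g_\theta-1$ are bounded by $Ca\min\{1,\lambda^2/k^2\}$. So the absolute row sums of $G(g_\theta-1)$ are at most $Ca\lambda\le1/2$, because $m_2\ge1$. We have $s\asymp a^2/(N\lambda)\asymp1/T$, and (3.1) bounds the divergence between neighbors. The risk is at least $ca^2\asymp T^{-\vartheta}$.

*Case* (R). Use the same construction without the factor in $u$, with $\lambda=\lceil T^{1/(2\sigma+1)}\rceil$ and $a=\kappa\lambda^{-\sigma}$. Membership in the class follows by interpolating between the $L_2$-bounds on $g_\theta-1$ and on its derivative. The matrices are Toeplitz, with $1/2\le g_\theta\le3/2$. This gives the lower bound $cT^{-2\sigma/(2\sigma+1)}$.

Next apply Theorem 3.1(ii) with $k=\lceil K\rceil$ and $a=k^{-\sigma}/4$. It gives two members of the class with the same law, whose spectra have squared distance at least $cK^{-2\sigma}$. This proves the second term of the rate.

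*White noise.* Least squares over a finite list of $n$ functions $f_j$ has risk at most

$$C\Big\{\min_j\|f_j-f\|^2+\frac{1+\log n}{T}\Big\}.$$

Since $\|f_{g_j,h_j}-f_{g,h}\|^2\le Cd_j^2$, the nets above give the stated upper bounds, now without the terms $U_\alpha$. In all three hypercubes, neighboring spectra have squared distance of order $1/T$. The same hypercubes therefore give the matching lower bounds. □
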